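# THE COST OF QUASI-OPTIMALITY — SHARP OVERSAMPLING LAWS FOR VARIATIONAL MONTE CARLO WITH TENSOR TRAINS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Least squares reconstruction from random samples is studied for tensor trains in the unit ball of a weighted Legendre space. Let $e^{-L}$ be the best approximation error and $s$ the summability exponent of the inverse weights. The ratio of samples to parameters that guarantees a quasi-optimal error is shown to be $\exp((2s+o(1))L/\log L)$, and the constant $2s$ is sharp. For the smaller ratios $\exp(L^\beta)$, $0\le\beta<1$, the error is bounded by a power of the best approximation error, with critical exponent $2/(2+(1-\beta)s)$. No method based on point values improves this exponent. The constants are independent of the dimension, the ranks and the polynomial degree. The main tool is a new dimension-free estimate for the propagation of smallness.

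## 1. Introduction

The Variational Monte Carlo method of Eigel, Schneider, Trunschke and Wolf [1] learns the solution of a parametric PDE by fitting a tensor train to sampled solutions. Their Corollary 4.22 shows that the result is quasi-optimal once there are enough samples. If $\delta$ is the best approximation error, their Hoeffding bound asks for about $\delta^{-4}$ samples per parameter. In their outlook they propose a restricted isometry property (RIP) as a route to better estimates. They also remark that their boundedness assumption, which can be enforced by bounding a reproducing kernel norm, is itself a form of stability.

We take up this remark and ask: *exactly how much stability does the norm bound provide on its own?*

We use the weighted Legendre norm from the regularity theory of affine parametric PDEs, with weights $\lambda_m$ growing, for instance, like $m^{1/s}$. Write $L=\log(1/\delta)$ and let the number of samples be $N=\omega Q$, where $Q$ is the number of parameters up to a logarithm of the dimension. The answer has two parts.

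- Quasi-optimality holds for $\omega\gtrsim\exp(\kappa L/\log L)$ if $\kappa>2s$. If $\kappa<2s$, no estimator using these samples can guarantee it.
- For $\omega\gtrsim\exp(L^\beta)$ with $0\le\beta<1$, the error is $O(\delta^\theta)$ whenever $\theta<2/(2+(1-\beta)s)$. Exponents above this value are impossible, even with adaptively chosen points.

Thus every algebraic convergence rate in the number of parameters carries over to the number of samples, with an arbitrarily small loss. For the mode decay used in the experiments of [1], the theorems apply with $s=1$.

Earlier estimates pay a power of $1/\delta$, pay an exponential in the dimension, or restrict the tensors. Fast rates for bounded regression with tensor networks [2] correspond to $\omega\approx\delta^{-2}$. The RIP approach was developed in [3]. Trunschke [4] showed that its governing constant is the same for tensor trains as for the full tensor space, and obtained better bounds near regular points. Block-sparse formats [5] and weighted sparse formats [6] avoid this obstruction through additional structure. Sparse polynomial recovery attains nearly optimal algebraic rates for classes of holomorphic functions [7], but those rates do not reflect the ranks of the individual function. For general analytic model classes, about two random measurements per parameter give uniqueness, and [8] asks for a quantitative Hölder estimate. Our bounds are global and need no sparsity, incoherence or lower bound on singular values.

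As in Mendelson's small-ball method [9], we only bound the empirical norm from below. The threshold comes from Beckner's logarithmic Sobolev inequality [10]. Its scale $L/\log L$ is familiar from norm comparisons for Dirichlet polynomials [11].

Below the threshold a new inequality is needed. Its closest predecessors are the dimension-free Remez inequalities of Carbery and Wright [12] and of Nazarov, Sodin and Volberg [13, 14], which do not use anisotropy, and Weissler's hypercontractivity for small exponents [15], which requires data on the complex circle. Our proof uses a sequential coupling in the manner of Marton [16]. Shrinking this coupling to reduce its entropy is suggested by the Gaussian drift representation [17].

Section 2 fixes the setting. Section 3 states the results and proves the upper bounds, and Section 4 proves the lower bounds. Section 5 treats parametric PDEs and Gaussian parameters, and Section 6 discusses the scope of the results.

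## 2. Variational Setting

Let $\nu$ be the uniform probability measure on $[-1,1]$ and $\rho=\nu^{\otimes M}$ the product measure on $\Gamma=[-1,1]^M$. Let $\mathcal X$ be a separable real Hilbert space with norm $|\cdot|$, complexified when necessary, and let $\mathcal V=L^2(\Gamma,\rho;\mathcal X)$. We write $\|v\|_p=(\int|v|^p\,d\rho)^{1/p}$ for $p>0$, and $\|v\|=\|v\|_2$.

Fix an infinite sequence $1<\lambda_1\le\lambda_2\le\dots$ such that
$$s:=\inf\Big\{t>0:\sum_m\lambda_m^{-t}<\infty\Big\}\in(0,\infty).$$
For an expansion $v=\sum_\alpha v_\alpha P_\alpha$ in orthonormal Legendre polynomials, set
$$\|v\|_{\mathcal K}^2=\sum_{\alpha\in\mathbb N_0^M}\lambda^{2\alpha}|v_\alpha|^2,\qquad \lambda^\alpha=\prod_m\lambda_m^{\alpha_m}.$$

A tensor train of rank at most $r$ is a function
$$\Phi(y)=U_0U_1(y_1)\cdots U_M(y_M),$$
where $U_0\in\mathcal X^{1\times r}$, the matrices $U_1,\dots,U_{M-1}$ have size $r\times r$, and $U_M$ has size $r\times1$. The *model class* $\mathcal M$ consists of those $\Phi$ whose matrix entries are real polynomials of degree at most $q$ and which satisfy $\|\Phi\|_{\mathcal K}\le1$. This norm is computed exactly by rescaling the Legendre coefficients of each core and contracting. We measure the size of the class by
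$$Q=M(q+1)r^2\log(2M).$$

Given $u\in\mathcal V$ and independent points $y^1,\dots,y^N\sim\rho$, let
$$\Phi_N\in\operatorname*{arg\,min}_{\Phi\in\mathcal M}\|u-\Phi\|_{(N)},\qquad \|v\|_{(N)}^2=\frac1N\sum_{i=1}^N|v(y^i)|^2 .$$
A minimizer exists, because projecting $\mathcal X$ onto the span of the data maps $\mathcal M$ onto a compact subset of itself without increasing the cost. As in [1], we compare
$$\mathcal E_{\rm norm}=\|u-\Phi_N\|\qquad\text{and}\qquad \mathcal E_{\rm best}=\inf_{\Phi\in\mathcal M}\|u-\Phi\|.$$

Throughout, $0<\delta\le e^{-3}$, $L=\log(1/\delta)$ and
$$\theta_\beta=\frac{2}{2+(1-\beta)s},\qquad 0\le\beta<1.$$
Constants $C$ may depend on the sequence $\lambda$ and on the exponents in the statement at hand. They never depend on $M$, $q$, $r$, $\mathcal X$, $u$, $\delta$ or the confidence level.

## 3. Convergence Analysis

The main results are the following two theorems.

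**Theorem 3.1.** *Let $\mathcal E_{\rm best}\le\delta$, $0<\zeta<1/2$ and $N\ge\omega\,(Q+\log(1/\zeta))$.*

*(i) For every $\kappa>2s$ there is $C$ such that, if $\omega\ge C\exp(\kappa L/\log L)$, then with probability at least $1-2\zeta$*
$$\mathcal E_{\rm norm}\le C\zeta^{-1/2}\delta .$$

*(ii) For every $0\le\beta<1$ and $0<\theta<\theta_\beta$ there is $C$ such that, if $\omega\ge C\exp(L^\beta)$, then with probability at least $1-2\zeta$*
$$\mathcal E_{\rm norm}\le C\zeta^{-1/2}\delta^\theta .$$

By a *sampling method* we mean any procedure, possibly randomized and adaptive, that knows $\mathcal M$ and $\delta$, evaluates $u$ at $N$ points of $\Gamma$, and returns an element of $\mathcal V$.

**Theorem 3.2.** *Let $\mathcal X=\mathbb R$ and $K\ge1$, and consider one of the following cases.*

*(i) $\theta=1$ and $N\le Q^K\exp(\kappa L/\log L)$, where either $0<\kappa<2s$ and the points are independent samples of $\rho$, or $0<\kappa<2s/3$ and the points are arbitrary.*

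*(ii) $\theta>\theta_\beta$ and $N\le Q^K\exp(L^\beta)$, where $0\le\beta<1$ and the points are arbitrary.*

*Then there are arbitrarily small $\delta$, and model classes with $M,q,r=O(L)$, with the following property. For every such sampling method there is $u$ with $\mathcal E_{\rm best}\le\delta$ on which the error exceeds $K\delta^\theta$ with probability at least $1/3$.*

**Remark 3.3.** The proof of Theorem 3.1 does not need a global minimizer. It applies to every element of $\mathcal M$ with training error $O(\delta)$. The tensor format enters only through the VC dimension in Lemma 3.4, so other polynomial model classes in the unit ball can be treated in the same way.

### 3.1. Statistical error

Put $\mathcal D=\frac12(\mathcal M-\mathcal M)$. Every $v\in\mathcal D$ satisfies $\|v\|\le\|v\|_{\mathcal K}\le1$.

**Lemma 3.4.** *There is an absolute constant $C_0$ with the following property. Let $\omega\ge1$, $N\ge\omega(Q+\log(1/\zeta))$ and $\eta=C_0\log(e\omega)/\omega$. With probability at least $1-\zeta$,*
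$$\int\min(|v|^p,T)\,d\rho\le2\|v\|_{(N)}^p+\eta T\tag{1}$$
*for all $v\in\mathcal D$, $0<p\le2$ and $T>0$.*

*Proof.* For $\Phi,\Psi\in\mathcal M$, the expression $|\Phi(y)-\Psi(y)|^2-4t^2$ involves the two spatial cores only through their joint Gram matrix, which has size $2r\times2r$. For fixed $y$ it is therefore a polynomial of degree at most $2M+1$ in $k\le2M(q+1)r^2+4r^2+1$ real parameters. By [18, Theorem 8.3], the sets $A=\{|v|>t\}$, with $v\in\mathcal D$ and $t\ge0$, have VC dimension at most $2k\log_2(12(2M+1))=O(Q)$.

Let $\rho_N$ be the empirical measure and $\mathbb S$ the shatter coefficient of this family. The relative deviation inequality [19, Theorem 5.1] states that, with probability at least $1-\zeta$, all these sets satisfy
$$\rho(A)-\rho_N(A)\le2\sqrt{\rho(A)\,b},\qquad b=\frac{\log\mathbb S(2N)+\log(4/\zeta)}N.$$
Hence $\rho(A)\le2\rho_N(A)+4b$, and $4b\le\eta$ by Sauer's lemma. Apply this to $\{|v|^p>t\}$ and integrate over $0<t<T$. The empirical mean of $|v|^p$ is at most $\|v\|_{(N)}^p$, which gives (1). □

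### 3.2. Entropy estimate

For a nonzero polynomial $v$, define
$$f_v=\frac{|v|^2}{\|v\|^2},\qquad H(v)=\int f_v\log f_v\,d\rho .$$

**Lemma 3.5.** *Let $\kappa_1>2s$. If $\|v\|_{\mathcal K}\le1$ and $\|v\|\ge\delta$, then $H(v)\le\kappa_1L/\log L+C$.*

*Proof.* Write $\operatorname{Ent}f=\int f\log f-(\int f)\log\int f$. Beckner's inequality [10], restricted to zonal functions on the two-dimensional sphere, states that every real polynomial $g=\sum_kg_kP_k$ satisfies
$$\operatorname{Ent}_\nu(g^2)\le2\sum_{k\ge1}\Big(1+\frac12+\dots+\frac1k\Big)g_k^2 .$$
It extends to Hilbert-valued $g$ because $\operatorname{Ent}$ is convex and homogeneous, hence subadditive. Tensorization of entropy now gives
$$H(v)\le2\sum_m\sum_\alpha w_\alpha\sum_{j=1}^{\alpha_m}\frac1j,\qquad w_\alpha=\frac{|v_\alpha|^2}{\|v\|^2}.$$
Let $a_m=\sum_\alpha w_\alpha\alpha_m$. By Jensen's inequality,
$$\sum_ma_m\log\lambda_m\le\frac12\log\sum_\alpha w_\alpha\lambda^{2\alpha}\le L.\tag{2}$$
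Bound the harmonic sum by $1+\log(1+\alpha_m)$ for $m\le J$, and by $\alpha_m$ for $m>J$. Concavity and (2) yield
$$H(v)\le2J\Big(1+\log\Big(1+\frac L{\log\lambda_1}\Big)\Big)+\frac{2L}{\log\lambda_J}.$$
Take $J=\lceil L/\log^3L\rceil$, so that the first term is $o(L/\log L)$. For $s'>s$, monotonicity gives $J\lambda_J^{-s'}\le\sum_m\lambda_m^{-s'}<\infty$. The second term is thus at most $(2s'+o(1))L/\log L$. Choose $s'<\kappa_1/2$. □

### 3.3. Propagation of smallness

Below the threshold, the samples may miss the set that carries most of the $L^2$ norm of $v$. By (1) they still control $\|v\|_p$ for small $p$. The next theorem recovers the $L^2$ norm from this information.

**Theorem 3.6.** *Let $0\le\beta<1$ and $0<\theta<\theta_\beta$. Every $\mathcal X$-valued polynomial $v$ with $\|v\|_{\mathcal K}\le1$, of any degree and in any number of variables, satisfies*
$$\|v\|\le\exp\big(Cp^{-1/(1-\beta)}\big)\,\|v\|_p^\theta\qquad\text{for all }0<p\le1.$$

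The proof writes a sample of $f_v\rho$, after a step that can only increase the mean of $\log|v|$, as a uniform point plus a complex displacement. Shrinking the displacement leads to points controlled by $\|v\|_p$. Enlarging it leads to points controlled by $\|v\|_{\mathcal K}$. The three-lines theorem interpolates between the two.

Two one-dimensional lemmas prepare the construction. Subharmonic functions are defined on $\mathbb C$ and may be identically $-\infty$. We refer to [20] for the potential theory used.

**Lemma 3.7.** *For every $\varepsilon>0$ there is $R\ge9$ with the following property. Let $x\in\mathbb C$, $|x|\le1$, and let $g\ge0$ satisfy*
$$\int g\,d\nu+\varepsilon\|g\|_{L^2(\nu)}\le1.$$
*Then there is a probability measure $\mathcal J_{x,g}$, equal to $g\nu$ plus a positive measure on $\{|z|=R\}$, such that $\phi(x)\le\int\phi\,d\mathcal J_{x,g}$ for every subharmonic $\phi$.*

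*Proof.* Let $\varpi_x$ be the harmonic measure of the disc of radius $R$, and let
$$G(x,z)=\log\frac{|R^2-x\bar z|}{R|x-z|}$$
be its Green function. We claim that for large $R$,
$$\|(G(\cdot,z)-G(x,z))_+\|_{L^2(\nu)}\le\varepsilon G(x,z)\qquad(|z|<R,\ z\ne x).\tag{3}$$
If $|z|\ge\sqrt R$, then $G(\cdot,z)$ is positive and harmonic in the disc of radius $\sqrt R$, and (3) follows from Harnack's inequality. If $|z|<\sqrt R$, then $G(x,z)\ge\log(\sqrt R-1)$, whereas for $y\in[-1,1]$
$$G(y,z)-G(x,z)\le\log2+\log\Big(1+\frac2{|y-z|}\Big).$$
The right side is bounded in $L^2(\nu)$ uniformly in $z$. This proves (3).

By (3) and Cauchy–Schwarz,
$$\int G(y,z)g(y)\,d\nu(y)\le G(x,z).\tag{4}$$
For large $R$, Harnack's inequality also gives $\varpi_y\le(1+\varepsilon)\varpi_x$ for $y\in[-1,1]$. Since $(1+\varepsilon)\int g\,d\nu\le1$, the measure
$$\mathcal J_{x,g}=g\nu+\Big(\varpi_x-\int\varpi_y\,g(y)\,d\nu(y)\Big)$$
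has the required form. If $\phi(x)>-\infty$ and $\Lambda$ is the Riesz measure of $\phi$, the Poisson–Jensen formula gives
$$\int\phi\,d\mathcal J_{x,g}-\phi(x)=\int_{|z|<R}\Big(G(x,z)-\int G(y,z)g(y)\,d\nu(y)\Big)d\Lambda(z).$$
This is nonnegative by (4). □

Taking $x=i$ and $g=1/(1+\varepsilon)$, we obtain in particular
$$\phi(i)\le\frac1{1+\varepsilon}\sup_{[-1,1]}\phi+\frac\varepsilon{1+\varepsilon}\sup_{|z|=R}\phi.\tag{5}$$

Fix $\chi\in C^1(\mathbb R)$ supported in $[-3/4,3/4]$, with $0\le\chi\le2$ and $\int\chi\,d\nu=1$.

**Lemma 3.8.** *Let $0<\varepsilon\le1/4$ and let $R$ be as in Lemma 3.7. For a probability density $f$ with respect to $\nu$, put $d=\|(1-f)_+\|_{L^2(\nu)}$. Then $d^2\le\min(1,2\int f\log f\,d\nu)$, and there are random variables $X\sim f\nu$, $Y\sim\nu$ and $Z$ such that:*

*(a) $\phi(X)\le\mathbb E[\phi(Z)\mid X]$ for every subharmonic $\phi$.*

*(b) The event $\{|Z|=R\}$ has probability $\varepsilon d$, and $Z=Y$ outside it.*

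*(c) Conditionally on this event, $Y$ has law $\chi\nu$ and is independent of $Z$.*

*Proof.* The bound on $d$ follows from $t\log t-t+1\ge\frac12(1-t)_+^2$. If $d=0$, take $X=Y=Z$. Otherwise set
$$f_0=1-\varepsilon d\chi,\qquad a=\int(f-f_0)_+\,d\nu,\qquad g=\frac{(f_0-f)_+}{a}.$$
We have $a=\varepsilon d+\int(f_0-f)_+\,d\nu$ and $(f_0-f)_+\le(1-f)_+$. Hence $g$ satisfies the hypothesis of Lemma 3.7.

Given $X=x$, set $Z=x$ with probability $\min(1,f_0(x)/f(x))$, and otherwise draw $Z$ from $\mathcal J_{x,g}$. This gives (a). On $[-1,1]$ the law of $Z$ has density $\min(f,f_0)+ag=f_0$, and the remaining mass $\varepsilon d$ lies on the circle. Put $Y=Z$ if $Z\in[-1,1]$, and otherwise draw $Y$ independently from $\chi\nu$. The density of $Y$ is $f_0+\varepsilon d\chi=1$. □

*Proof of Theorem 3.6.* Assume $v\ne0$ and write $H=H(v)$.

**Step 1: Constants.** Choose $s'>s$ and $0<\varepsilon\le1/4$ such that
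$$\tau=\frac{(1-\beta)s'}2,\qquad\theta'=\frac1{(1+\tau)(1+\varepsilon)}$$
satisfy $\theta'\ge\theta$. Take $R$ from Lemma 3.7 and put $\gamma=1/(16(R+1))$. Choose $J$ such that
$$(\gamma\lambda_m)^\tau\ge4(R+1)^2\qquad\text{for }m>J.\tag{6}$$
In particular $\lambda_m\ge16$ for these $m$.

Let $E_b$ be the closed Bernstein ellipse with foci $\pm1$ and sum of semi-axes $b$. Recall that $|P_k|\le\sqrt{2k+1}\,b^k$ on $E_b$. Choose $0<h\le1/2$ such that the closed $2h(1+R^2)$-neighbourhood of $[-1,1]$ lies in $E_{\sqrt{\lambda_1}}$. All these choices depend only on $\lambda$, $\beta$ and $\theta$.

**Step 2: Coupling.** Draw $X\sim f_v\rho$. Let $f_m$ be the conditional density of $X_m$ given $X_1,\dots,X_{m-1}$, and put $d_m=\|(1-f_m)_+\|_{L^2(\nu)}$. By Lemma 3.8 and the chain rule for relative entropy,
$$d_m\le1,\qquad\sum_m\mathbb E\,d_m^2\le2H.\tag{7}$$

Given $X$, draw the pairs $(Y_m,Z_m)$ independently. For $m\le J$, take $Z_m=X_m$ and $Y_m\sim\nu$. For $m>J$, use the conditional law in Lemma 3.8 for the density $f_m$ at the point $X_m$.

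Let $\mathcal F_m$ be generated by the first $m$ triples $(X_l,Y_l,Z_l)$. The pairs with index below $m$ depend only on $X_1,\dots,X_{m-1}$ and on independent randomness. So for $m>J$, the law of $(X_m,Y_m,Z_m)$ given $\mathcal F_{m-1}$ is exactly that of Lemma 3.8 for $f_m$.

The function $\log|v|$ is plurisubharmonic. Conditioning on $X$ and applying property (a) in one coordinate after another gives
$$\log\|v\|+\frac H2=\mathbb E\log|v(X)|\le\mathbb E\log|v(Z)|.\tag{8}$$

**Step 3: Deformation.** For $w,t\in\mathbb C$, set $\Delta_m(w)=(\gamma\lambda_m)^{-w}(Z_m-Y_m)$ and
$$W_m(w,t)=\begin{cases}X_m+h(1+t^2)(Y_m-X_m),&m\le J,\\ Y_m+\operatorname{Re}\Delta_m(w)+t\operatorname{Im}\Delta_m(w),&m>J.\end{cases}$$
Define
$$F(w,t)=\mathbb E\log|v(W(w,t))|.$$
Then $W(0,i)=Z$. The maps $t\mapsto W(w,t)$ and $w\mapsto W(w,i)$ are entire, with deterministic bounds on compact sets. By Fatou's lemma and Fubini's theorem, $F(w,\cdot)$ and $F(\cdot,i)$ are subharmonic. Since $M$ is finite, $F(\cdot,i)$ is bounded above on the strip $-1\le\operatorname{Re}w\le\tau$.

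**Step 4: Complex points.** Suppose that either $\operatorname{Re}w=-1$ and $t=i$, or $\operatorname{Re}w=\tau$ and $|t|\le R$. We show that
$$F(w,t)\le C+\frac H4.\tag{9}$$
For $m>J$ we have $|W_m|\le1+\lambda_m/16$ in the first case, and $|W_m|\le5/4$ in the second by (6). In both cases $|W_m|\le\lambda_m/8$, so $W_m\in E_{\lambda_m/3}$. For $m\le J$ we have $W_m\in E_{\sqrt{\lambda_1}}$.

Let $S_m$ be the squared $\mathcal K$-norm of $v(W_1,\dots,W_m,\cdot)$ in the remaining variables. Thus $S_0\le1$ and $S_M=|v(W)|^2$. Expand
$$v(W_1,\dots,W_{m-1},z,\cdot)=V_0+\widetilde V(z),\qquad\widetilde V(z)=\sum_{k\ge1}V_kP_k(z).$$
The coefficients are $\mathcal F_{m-1}$-measurable, and $S_{m-1}=A^2+B^2$ with
$$A=\|V_0\|_{\mathcal K},\qquad B^2=\sum_{k\ge1}\lambda_m^{2k}\|V_k\|_{\mathcal K}^2.$$

For $m\le J$, Cauchy–Schwarz gives $S_m\le S_{m-1}\sum_{k\ge0}(2k+1)\lambda_1^{-k}$.

For $m>J$, it gives $\|\widetilde V(z)\|_{\mathcal K}\le B/\sqrt2$ on $E_{\lambda_m/3}$, because $\sum_{k\ge1}(2k+1)9^{-k}<1/2$. Given $\mathcal F_{m-1}$, the variable $\widetilde V(Y_m)$ has mean zero, and $W_m=Y_m$ outside an event of probability $\varepsilon d_m$. The conditional mean of $\widetilde V(W_m)$ therefore has norm at most $\sqrt2\,\varepsilon d_mB$. It follows that
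$$\mathbb E[S_m\mid\mathcal F_{m-1}]\le A^2+2\sqrt2\,\varepsilon d_mAB+\frac{B^2}2\le(1+4\varepsilon^2d_m^2)S_{m-1}.$$
By the conditional Jensen inequality and (7), $\mathbb E\log S_M\le C+8\varepsilon^2H$. Since $\varepsilon\le1/4$, this proves (9).

**Step 5: Real points.** Suppose that $\operatorname{Re}w=\tau$ and $t\in[-1,1]$. We show that
$$F(w,t)\le\log\|v\|_p+\frac{C(1+H^\beta)}p.\tag{10}$$
For $m\le J$, given $\mathcal F_{m-1}$ and $X_m$, the variable $W_m$ is uniform on a subinterval of $[-1,1]$ of length at least $2h$. Its conditional density is at most $1/h$.

For $m>J$, put $\xi=(1-it)(\gamma\lambda_m)^{-w}$. Then $W_m=cY_m+b$ with $c=1-\operatorname{Re}\xi$ and $b=\operatorname{Re}(\xi Z_m)$. By (6),
$$|c-1|+|b|\le(R+1)|\xi|\le\tfrac14.$$
Condition on $\mathcal F_{m-1}$ and on a value of $Z_m$ with $|Z_m|=R$. By property (c), $W_m$ then has density $c^{-1}\chi((\cdot-b)/c)$. This density is supported in $[-1,1]$ and differs from $\chi$ by at most $C|\xi|$. On the complementary event $W_m=Y_m$. Since $Y_m$ has conditional density $1$, the density of $W_m$ given $\mathcal F_{m-1}$ differs from $1$ by at most $Cd_m\lambda_m^{-\tau}$.

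Now use the chain rule, convexity of the relative entropy $\mathrm{KL}$, and the bound $\int g\log g\,d\nu\le\int(g-1)^2\,d\nu$ for densities $g$. We obtain
$$\mathrm{KL}(\operatorname{Law}W\,|\,\rho)\le J\log\frac1h+C\sum_m\lambda_m^{-(1-\beta)s'}\,\mathbb E\,d_m^2 .$$
By (7) we have $\mathbb E\,d_m^2\le(\mathbb E\,d_m^2)^\beta$, with the convention $0^0=1$. Hölder's inequality then bounds the last sum by $(\sum_m\lambda_m^{-s'})^{1-\beta}(2H)^\beta$. The Gibbs inequality
$$p\,\mathbb E\log|v(W)|\le\log\int|v|^p\,d\rho+\mathrm{KL}(\operatorname{Law}W\,|\,\rho)$$
proves (10).

**Step 6: Interpolation.** For $\operatorname{Re}w=\tau$, apply (5) to $F(w,\cdot)$, using (10) on the interval and (9) on the circle. Then apply the three-lines theorem to $F(\cdot,i)$, using (9) on $\operatorname{Re}w=-1$. At $w=0$ the line $\operatorname{Re}w=\tau$ has weight $1/(1+\tau)$. Together with (8), this gives
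$$\log\|v\|+\frac H2\le F(0,i)\le\theta'\log\|v\|_p+\frac{C(1+H^\beta)}p+\frac H4.$$
By Young's inequality, $C(1+H^\beta)/p-H/4\le C'p^{-1/(1-\beta)}$. Finally, $\|v\|_p\le1$ allows us to replace $\theta'$ by $\theta$. □

### 3.4. Norm error

*Proof of Theorem 3.1.* Fix $\Psi\in\mathcal M$ with $\|u-\Psi\|\le2\delta$, and put $A=2\zeta^{-1/2}$. By Markov's inequality, $\|u-\Psi\|_{(N)}\le A\delta$ with probability at least $1-\zeta$. We work on the intersection of this event with that of Lemma 3.4. The function $v=(\Phi_N-\Psi)/2\in\mathcal D$ satisfies
$$\|v\|_{(N)}\le A\delta,\qquad\mathcal E_{\rm norm}\le2\delta+2\|v\|.$$

(i) We may assume $\|v\|\ge\delta$. Choose $2s<\kappa_1<\kappa_2<\kappa$. Since $t\log t\ge-1$, Lemma 3.5 gives
$$\int f_v\log_+f_v\,d\rho\le H_0:=\kappa_1\frac L{\log L}+C.$$
Put $T=\exp(\kappa_2H_0/\kappa_1)$ and $c=1-\kappa_1/\kappa_2$. By Markov's inequality, the measure $f_v\rho$ gives mass at least $c$ to $\{f_v\le T\}$. Applying (1) with $p=2$ at the level $T\|v\|^2$, we find
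$$c\le\int\min(f_v,T)\,d\rho\le2\frac{\|v\|_{(N)}^2}{\|v\|^2}+\eta T.$$
Because $\kappa_2<\kappa$, a sufficiently large constant in the assumption on $\omega$ ensures $\eta T\le c/2$. Hence $\|v\|\le2c^{-1/2}A\delta$.

(ii) Choose $\beta'$ and $\theta'$ with $\theta<\theta'<\theta_{\beta'}$, where $0\le\beta'<\beta$ if $\beta>0$ and $\beta'=0$ otherwise. Let $C_1$ be the constant of Theorem 3.6 for $(\beta',\theta')$, and put $c=(\theta'-\theta)/(C_1+\log4)$.

If $cL<1$, then $\|v\|\le1\le e^{1/c}\delta^\theta$. Otherwise let $p=(cL)^{\beta'-1}\le1$. A sufficiently large constant in the assumption on $\omega$ ensures
$$\sqrt\eta\le\exp(-c^{\beta'-1}L^{\beta'})=\delta^p.$$
Since $\int|v|^{2p}\,d\rho\le1$, we have $\int(|v|^p-T)_+\,d\rho\le1/T$. Thus (1) with $T=\eta^{-1/2}$ gives
$$\|v\|_p^p\le2(A\delta)^p+2\sqrt\eta\le4(A\delta)^p.$$
As $1/p\le p^{-1/(1-\beta')}=cL$, Theorem 3.6 yields
$$\|v\|\le e^{(C_1+\log4)cL}(A\delta)^{\theta'}\le A\delta^\theta.\qquad\square$$

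## 4. Lower Bounds

The hard instances are polynomials of a single linear form whose $L^2$ norm is concentrated where samples are unlikely to fall.

*Proof of Theorem 3.2.* Let $a>1/s$. By the definition of $s$, there are infinitely many $n$ with $\lambda_n\le n^a$. All limits below are taken along these $n$.

For $\sigma\in\{-1,1\}^n$, put $x_\sigma(y)=\sqrt{3/n}\;\sigma\cdot y$. Given a polynomial $g$ of degree $k\le n$ and a level $x_0>0$, define
$$v_\sigma=n^{-ak}\frac{g(x_\sigma)}{\|g(x_\sigma)\|},\qquad u_\sigma=v_\sigma\,\mathbf 1_{\{|x_\sigma|>x_0\}}.$$
The total degree of $v_\sigma$ is $k$, so $\|v_\sigma\|_{\mathcal K}\le\lambda_n^k\|v_\sigma\|\le1$. It is a tensor train of rank $k+1$, with cores given by translations acting on the polynomials of degree at most $k$. Hence $\pm v_\sigma\in\mathcal M$ for $M=n$, $q=k$ and $r=k+1$. For this class $\log Q=O(\log n)$.

Run the sampling method on the zero function, and draw $\sigma$ uniformly and independently of this run. By Hoeffding's inequality, each evaluation point satisfies $|x_\sigma|>x_0$ with probability at most $2e^{-x_0^2/6}$. For a point with law $\rho$, the inequality $\sinh(t)/t\le e^{t^2/6}$ improves this to $2e^{-x_0^2/2}$. Call the applicable bound $p_0$.

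With probability at least $1-Np_0$, the runs on $u_\sigma$ and $-u_\sigma$ both coincide with the run on zero. Their common output is at distance at least $\|u_\sigma\|$ from one of the two. If $Np_0\le1/3$, averaging gives a vector $\sigma$ and a sign for which the error is at least $\|u_\sigma\|$ with probability at least $1/3$. It therefore suffices to arrange
$$Np_0\to0,\qquad\|u_\sigma-v_\sigma\|\le\delta,\qquad\|u_\sigma\|>K\delta^\theta.\tag{11}$$

**Case (i).** Choose $a>1/s$ and $0<c<1$ such that $\kappa a<2c^4$ for independent samples, or $\kappa a<2c^4/3$ for arbitrary points. Put $k=\lfloor n/\log n\rfloor$.

Consider the Gauss rule with $k+1$ nodes for the standard normal distribution $\mathcal N$. Its two largest nodes $\xi'<\xi$ are both $(2+o(1))\sqrt k$ [21, Theorem 6.32]. Let $\ell$ be the Lagrange basis polynomial at $\xi$. It has degree $k$ and satisfies $\ell\ge1$ on $[\xi,\infty)$. The integral $\int\ell^2\,d\mathcal N$ equals the quadrature weight at $\xi$. The Chebyshev–Markov–Stieltjes inequality [21, Theorem 3.41.1] therefore gives
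$$\int\ell^2\,d\mathcal N\le\mathcal N((\xi',\infty))\le e^{-2k+o(k)}.\tag{12}$$

Take $g(x)=\ell(x/c)$ and $x_0=2c^2\sqrt k$. Under $\rho$, the variable $x_\sigma$ is a standardized sum of $n$ bounded i.i.d. variables, and $k=o(n)$. The moderate deviation principle [22, Theorem 3.7.1] gives
$$\|g(x_\sigma)\|^2\ge\rho(x_\sigma\ge c\xi)=e^{-2c^2k+o(k)}.\tag{13}$$

The density of $x_\sigma$ is symmetric, unimodal and at most $\sqrt n$. At a point with $|x|\ge1$ it is at most $\rho(x_\sigma\ge|x|-1)\le e^{-(|x|-1)^2/2}$. It is thus bounded by $e^{-x^2/2+o(k)}$ uniformly on $[-x_0,x_0]$. By (12),
$$\begin{aligned}\|g(x_\sigma)\mathbf 1_{\{|x_\sigma|\le x_0\}}\|^2&\le e^{x_0^2(c^{-2}-1)/2+o(k)}\int\ell(x/c)^2e^{-x^2/(2c^2)}\,dx\\&\le e^{2c^2(1-c^2)k-2k+o(k)}.\end{aligned}$$
Dividing by (13), we obtain
$$\frac{\|u_\sigma-v_\sigma\|^2}{\|v_\sigma\|^2}\le e^{-2(1-c^2)^2k+o(k)}\longrightarrow0.\tag{14}$$

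Set $\delta=n^{-ak}/(K+2)$. The last two conditions in (11) follow from (14). Moreover $L=(a+o(1))n$ and $L/\log L=(a+o(1))k$, so $\log N\le(\kappa a+o(1))k$. Since $x_0^2/2=2c^4k$, the choice of $a$ and $c$ gives $Np_0\to0$.

**Case (ii).** Choose $a>1/s$ and $\beta<\beta'<1$ such that
$$\theta'':=\frac a{a+(1-\beta')/2}<\theta.$$
Take $k=n$, $g(x)=x^n$ and $x_0=n^{\beta'/2}$. The set where $\sigma_my_m\ge1/2$ for all $m$ has measure $4^{-n}$, so $\|g(x_\sigma)\|\ge(\sqrt{3n}/4)^n$. Consequently
$$\|u_\sigma-v_\sigma\|\le\delta:=n^{-an}\big(3n^{(\beta'-1)/2}\big)^n,\qquad\|u_\sigma\|\ge n^{-an}-\delta=\delta^{\theta''+o(1)}.$$
Here $L$ is of order $n\log n$. Hence $\log N=O((n\log n)^\beta+\log n)=o(x_0^2)$, and all of (11) holds. □

## 5. Problems in UQ

### 5.1. Parametric PDEs

The norm constraint could in principle increase the best approximation error. The next lemma shows that a logarithmic increase of the rank compensates for it. The proof keeps track of a weighted degree along the train, as the block-sparse formats of [5] do for the total degree.

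**Lemma 5.1.** *Suppose that $\lambda_m=\lambda_1^{k_m}$ with integers $k_m\ge1$, and that $\|u\|_{\mathcal K}\le1/2$. Let $\Psi$ be any tensor train of rank $r_0$ with square-integrable cores and $\|u-\Psi\|\le\delta/2$. Then $\mathcal E_{\rm best}\le\delta$ for*
$$q=\lfloor L/\log\lambda_1\rfloor,\qquad r=(q+1)r_0.$$

*Proof.* Let $\Pi$ be the Legendre projection onto the index set
$$\{\alpha:\lambda^\alpha\le1/\delta\}=\Big\{\alpha:\sum_mk_m\alpha_m\le q\Big\}.$$
The indicator of this set is a tensor train of rank $q+1$, whose rank index records the partial sum. Ranks multiply under entrywise products, so $\Pi\Psi$ has rank at most $r$ and degree at most $q$. Furthermore,
$$\|\Pi\Psi\|_{\mathcal K}\le\|u\|_{\mathcal K}+\delta^{-1}\|u-\Psi\|\le1,\qquad\|u-\Pi\Psi\|\le\delta\|u\|_{\mathcal K}+\|u-\Psi\|\le\delta.\qquad\square$$

Consider now the affine diffusion problem
$$-\nabla\cdot\Big(\big(a_0+\textstyle\sum_{m\le M}y_m\psi_m\big)\nabla u\Big)=f,\qquad u(y)\in\mathcal X=H_0^1(D),$$
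where $a_0$ is bounded above and away from zero. Assume that
$$\Big\|\sum_m\varrho_m|\psi_m|/a_0\Big\|_{L^\infty(D)}<1$$
for a nondecreasing sequence $\varrho_m>1$ with summability exponent $s$. Bachmayr, Cohen and Migliorati [23, Theorem 3.1] show that $\sum_\alpha\varrho^{2\alpha}\prod_m(2\alpha_m+1)^{-1}|u_\alpha|^2$ is then bounded independently of $M$.

Take $\lambda_m=\max(\sqrt{\varrho_m},\varrho_m/\sqrt3)$ and round each $\lambda_m$ down to a power of $\lambda_1$. This preserves $s$. Since $2k+1\le3^k$ and only finitely many $\varrho_m$ are below $3$, the norm $\|u\|_{\mathcal K}$ is bounded independently of $M$. We scale $f$ so that it is at most $1/2$. Lemma 5.1 and Theorem 3.1 then give the following.

**Corollary 5.2.** *Let $r(\delta)\ge1$ be the least rank at which an unconstrained tensor train approximates $u$ to accuracy $\delta/2$. Use the model class of Lemma 5.1, and put $Q_\delta=M\log(2M)\,L^3\,r(\delta)^2$. At any fixed confidence level:*

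*(i) $O(Q_\delta\exp(\kappa L/\log L))$ samples give error $O(\delta)$, for every $\kappa>2s$.*

*(ii) $O(Q_\delta)$ samples give error $O(\delta^\theta)$, for every $\theta<2/(2+s)$.*

**Example 5.3.** Suppose that $\|\psi_m\|_\infty\lesssim m^{-2}$, as in [1, Section 6.1], and that $\|\sum_m|\psi_m|/a_0\|_\infty<1$. Then $\varrho_m=1+cm/\log^2(m+7)$ is admissible for small $c>0$. Hence $s=1$, and every $\kappa>2$ and $\theta<2/3$ is allowed.

**Example 5.4.** Suppose that the modes $\psi_m$ span a space of fixed dimension $d$. The Taylor polynomial of $u$ of total degree $k$ is a polynomial in $d$ linear forms, so its ranks are at most $\binom{k+d}d$. The Neumann series converges geometrically, and thus $r(\delta)=O(L^d)$. By Corollary 5.2(ii) with $\delta=\epsilon^{1/\theta}$, accuracy $O(\epsilon)$ is reached with $O(M\log(2M)\log^{2d+3}(1/\epsilon))$ samples.

### 5.2. Gaussian parameters

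The log-normal experiments in [1] use Gaussian samples and Hermite polynomials. For this model class the threshold is algebraic in $1/\delta$ and depends only on the first weight.

**Proposition 5.5.** *Let $\nu$ be the standard normal distribution and $P_k$ the orthonormal Hermite polynomials. The conclusion of Theorem 3.1(i) holds for $\omega\ge C\delta^{-\kappa}$ if $\kappa>2/\log\lambda_1$. If $0<\kappa<2/\log\lambda_1$, the conclusion of Theorem 3.2 holds with $\theta=1$ for $N\le Q^K\delta^{-\kappa}$ independent samples.*

*Proof.* Lemma 3.4 holds for every sampling distribution. Gross's inequality $\operatorname{Ent}_\nu(g^2)\le2\sum_kkg_k^2$ [24] and (2) give $H(v)\le2L/\log\lambda_1$. The proof of Theorem 3.1(i) applies with this bound in place of Lemma 3.5.

For the lower bound, use $g$ and $x_0$ from case (i) of Section 4, with $M=r=1$, $q=k\to\infty$ and $x_\sigma=y_1$. Normalize $\|v_\sigma\|=\lambda_1^{-k}$. Estimates (13) and (14) hold for the Gaussian density itself. With $\delta=\lambda_1^{-k}/(K+2)$ we have $\log N\le(\kappa\log\lambda_1+o(1))k$. Choosing $c<1$ with $2c^4>\kappa\log\lambda_1$ gives (11). □

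## 6. Assessment and Outlook

The norm bound suggested in [1] provides enough stability to replace a restricted isometry property. For uniform parameters it reduces the oversampling needed for quasi-optimality to $\delta^{-o(1)}$. The single number $s$ determines both the constant in this threshold and the accuracy attainable below it.

The results are asymptotic. The constants in Theorem 3.6 are large, and the critical cases $\kappa=2s$ and $\theta=\theta_\beta$ are not decided. The lower bounds are worst-case statements over model sizes and over targets near the model class. A particular PDE, or a class whose size $Q$ is already far above the threshold, may need less oversampling. Proposition 5.5 does not assert that log-normal solutions have finite $\mathcal K$-norm. As in [1], we count samples and do not analyse the non-convex optimization.

One question concerns the choice of points. By Theorem 3.2, no design improves the exponents $\theta_\beta$ or the order $L/\log L$ of the logarithm of the threshold. For the best design, the threshold constant lies between $2s/3$ and $2s$, and its value remains open.

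## References

[1] M. Eigel, R. Schneider, P. Trunschke, S. Wolf. Variational Monte Carlo — bridging concepts of machine learning and high-dimensional partial differential equations. *Adv. Comput. Math.* 45 (2019).

[2] B. Michel, A. Nouy. Learning with tree tensor networks: complexity estimates and model selection. *Bernoulli* 28 (2022).

[3] M. Eigel, R. Schneider, P. Trunschke. Convergence bounds for empirical nonlinear least-squares. arXiv:2001.00639.

[4] P. Trunschke. Convergence bounds for nonlinear least squares and applications to tensor recovery. arXiv:2108.05237.

[5] M. Götte, R. Schneider, P. Trunschke. A block-sparse tensor train format for sample-efficient high-dimensional polynomial regression. *Front. Appl. Math. Stat.* 7 (2021).

[6] P. Trunschke, M. Eigel, A. Nouy. Weighted sparsity and sparse tensor networks for least squares approximation. arXiv:2310.08942.

[7] B. Adcock, N. Dexter, S. Moraga. Optimal approximation of infinite-dimensional holomorphic functions II: recovery from i.i.d. pointwise samples. arXiv:2310.16940.

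[8] G. S. Alberti, D. Poletti, S. Sanna, M. Santacesaria. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324.

[9] S. Mendelson. Learning without concentration. *J. ACM* 62 (2015).

[10] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proc. Natl. Acad. Sci. USA* 89 (1992).

[11] A. Defant, A. Pérez. Optimal comparison of the $p$-norms of Dirichlet polynomials. *Israel J. Math.* 221 (2017).

[12] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8 (2001).

[13] F. Nazarov, M. Sodin, A. Volberg. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions. arXiv:math/0108212.

[14] F. Nazarov, M. Sodin, A. Volberg. Local dimension-free estimates for volumes of sublevel sets of analytic functions. arXiv:math/0108213.

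[15] F. B. Weissler. Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *J. Funct. Anal.* 37 (1980).

[16] K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* 24 (1996).

[17] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.* 49 (2013).

[18] M. Anthony, P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[19] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9 (2005).

[20] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[21] G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[22] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

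[23] M. Bachmayr, A. Cohen, G. Migliorati. Sparse polynomial approximation of parametric elliptic PDEs. Part I: affine coefficients. arXiv:1509.07045.

[24] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97 (1975).
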